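# A monotonicity index and a cube-root barrier for the cubature of safe approximations of chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytic approximation replaces the step function in a chance constraint by a smooth majorant and evaluates the resulting integral by cubature. It needs no monotonic relation between the constraint and an uncertain input. This article asks how many nodes that freedom costs when the cubature rule is fixed before the objective, the admissible set and the reliability level. The failure of monotonicity is measured by an integer index $k$. For a smooth non-degenerate constraint and a smooth compactly supported density, $N$ nodes give feasible solutions with error $O(N^{-1/\min\{k,3\}+\varepsilon})$ on all uniformly regular problems, whatever the number of uncertain inputs. This exponent is sharp in the worst case. For $k=1,2,3$ there is a constraint of index $k$ on which no non-decreasing majorant and no rule with non-negative weights has a worst-case error of smaller order than $N^{-1/k}/\log^2N$, even for global solutions. In particular, at index three no quasi-Monte Carlo rule improves the Monte Carlo exponent $1/3$. For weights of either sign, a lower bound of order $N^{-1/k}$ is proved for the joint error in values and gradients.

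**Keywords:** chance constraints; analytic approximation; quasi-Monte Carlo; monotonicity; irregularities of distribution

## 1. Introduction

Engineering designs often have to meet a constraint with a prescribed probability. After elimination of the state variables, such a task takes the form

$$
\text{(CCOPT)}\qquad \min_{u\in\mathcal U}F(u)\quad\text{subject to}\quad p(u):=\Pr\{g(u,\xi)\le 0\}\ge\alpha ,
$$

with $m$ decisions $u$ and $d$ uncertain inputs $\xi$. Let $h$ be the indicator function of $(0,\infty)$, so that $1-p(u)=E[h(g(u,\xi))]$. Geletu et al. (2015) replace $h$ by

$$
\Theta_\tau(s)=\frac{1+\tau m_1}{1+\tau m_2\exp(-s/\tau)},\qquad 0<\tau<1. \tag{1}
$$

Here $0<m_2\le m_1$ are taken to be constants. Their method has two attractions. Since $\Theta_\tau\ge h$, its solutions are feasible a priori. Unlike back-mapping, it does not require $g$ to be monotonic in one of the inputs.

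In a computation the expectation becomes a finite sum. A *rule* consists of nodes $\xi_1,\dots,\xi_N$ and real weights with $\sum_iw_i=1$. It is *positive* if all $w_i\ge0$. A function $\Theta:\mathbb R\to\mathbb R$ is *safe* if $\Theta\ge h$. The problem actually solved is

$$
(\mathrm{NLP}_N)\qquad \min_{u\in\mathcal U}F(u)\quad\text{subject to}\quad \Psi(u):=\sum_{i=1}^N w_i\,\Theta(g(u,\xi_i))\le1-\alpha .
$$

Geletu et al. prefer quasi-Monte Carlo (QMC) rules to sparse grids, and they leave open how $\tau$ should be balanced against the integration error. Their method raises a more basic question. *What does it cost, in nodes, to do without monotonicity, and can a better rule or a better safe function recover the loss?*

The answer depends on the *monotonicity index* $k$. Roughly, $k$ is the number of input directions needed at a point in order to cross all constraint boundaries through that point. The rule and $\Theta$ may be tailored to $g$ and to the distribution, but they must serve all instances $(F,\mathcal U,\alpha)$. The objective is evaluated exactly. For smooth non-degenerate data and regular instances, as defined in Section 3.1, the distances between approximate and exact solutions are of the following orders.

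| Index at most | Attained with (1) and a positive rule (Theorem 3.7) | Worst case for every positive rule and every non-decreasing safe $\Theta$ (Theorem 4.4) |
|---|---|---|
| $1$ | $N^{-1+\varepsilon}$ | $N^{-1}/\log^2N$ |
| $2$ | $N^{-1/2+\varepsilon}$ | $N^{-1/2}/\log^2N$ |
| $k\ge3$ | $N^{-1/3}\log^{2/3}N$ | $N^{-1/3}/\log^2N$ |

The last column is the main result. It is proved on explicit families of convex test problems. It concerns global solutions, and it includes the unsmoothed choice $\Theta=h$.

Section 2 reviews earlier work. Section 3 introduces the index and proves the upper bounds. Section 4 proves the lower bounds, Section 5 discusses their scope, and Section 6 concludes.

## 2. State of the art in the discretization of chance constraints

Safe sigmoidal approximations were developed further by Geletu et al. (2017) and Cao and Zavala (2020). Peña-Ordieres, Luedtke, and Wächter (2020) prove consistency and feasibility results for smoothed Monte Carlo approximations. Henrion and Römisch (2004) bound the displacement of solutions under perturbations of the distribution. For expected-value problems, Homem-de-Mello (2008) gives conditions under which the rates of QMC and other sampling schemes carry over to solutions. Cube-root rates are familiar when indicator functions are optimized over *independent samples* (Kim and Pollard 1990). That theory does not restrict designed nodes.

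Monotonicity is exploited by back-mapping (Wendt, Li, and Wozny 2002), by the spherical-radial decomposition (van Ackooij and Henrion 2014) and by preintegration (Griewank et al. 2018). Gilbert, Kuo, and Sloan (2021) show that preintegration generally fails to smooth without it. Their result concerns one method, whereas the bounds below concern all rules. Ben Abdellah et al. (2021) study the related problem of kernel density estimation. Their upper bounds for particular designs beat Monte Carlo only in low dimensions.

Lower bounds for arbitrary nodes belong to the theory of irregularities of distribution (Beck and Chen 1987; Montgomery 1994; Brandolini and Travaglini 2022). For balls in dimension $k$, the optimal discrepancy has order $N^{-1/2-1/(2k)}$, up to a logarithm. For probability *values*, therefore, good nodes beat Monte Carlo in every dimension. Section 4 uses Montgomery's Fourier method. That method detects oscillations of $\Psi$, but a global solution only depends on a lower envelope of $\Psi$, which could be flat although $\Psi$ oscillates. The new step is to exclude this possibility. No earlier lower bound of this kind for optimal solutions is known to the author.

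## 3. The monotonicity index and the attainable accuracy

### 3.1. Assumptions and definitions

Let $\Omega$ be $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix a compact set $U\subset\mathbb R^m$ that contains all admissible sets $\mathcal U$ under consideration.

**Assumption 3.1.** The vector $\xi$ has a $C^\infty$ density $\phi$ with compact support in $\Omega$, and $g\in C^\infty(\mathbb R^m\times\Omega)$. Moreover, $\nabla_\xi g(u,\xi)\ne0$ whenever $u\in U$, $\xi\in\operatorname{supp}\phi$ and $g(u,\xi)=0$.

**Definition 3.2.** The *monotonicity index* is the least $k\ge1$ with the following property. For each $\xi\in\operatorname{supp}\phi$ there is a $k$-dimensional subspace $L_\xi\subset\mathbb R^d$ such that

$$
u\in U,\quad g(u,\xi)=0\quad\Longrightarrow\quad \nabla_\xi g(u,\xi)\not\perp L_\xi .
$$

Assumption 3.1 gives $k\le d$. If one partial derivative $\partial g/\partial\xi_l$ never vanishes, then $k=1$. The index is also one if $g$ is convex in $\xi$ and some $\xi^0$ satisfies $g(u,\xi^0)<0$ for all $u\in U$. In that case $L_\xi$ can be spanned by $\xi-\xi^0$.

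The feasible sets of (CCOPT) and $(\mathrm{NLP}_N)$ are denoted by $\mathcal K$ and $\mathcal M$.

**Definition 3.3.** Let $0<\lambda<1$. An instance $(F,\mathcal U,\alpha)$ with compact $\mathcal U\subset U$ is *$\lambda$-regular* if $\alpha\le1-\lambda$, the $C^2$ norm of $F$ on the unit neighbourhood of $U$ is at most $1/\lambda$, and there are $u^*\in\mathcal U$ with $p(u^*)=\alpha$ and a unit vector $e$ such that:

- (R1) $F(u)\ge F(u^*)+\lambda|u-u^*|^2$ for all $u\in\mathcal K$;
- (R2) $\partial_ep(u^*)\ge\lambda$, and $u+te\in\mathcal U$ whenever $u\in\mathcal U$, $|u-u^*|\le\lambda$ and $|t|\le\lambda$.

For polyhedral $\mathcal U$, conditions (R1) and (R2) hold for some $\lambda$ at a unique solution where the chance constraint is active and both the linear independence qualification and the second-order sufficient condition hold.

In this section $\Theta=\Theta_\tau$, $\tau$ is small, and $\psi_\tau(u)=E[\Theta_\tau(g(u,\xi))]$. Constants $C$ do not depend on $\tau$, $N$ or the particular $\lambda$-regular instance.

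### 3.2. Approximation of values and gradients

For fixed $\xi$, the sum of $|g|$ and the length of the projection of $\nabla_\xi g$ onto $L_\xi$ is positive on $U$. By compactness there are $s_0>0$, a bounded neighbourhood $U'$ of $U$, and finitely many open cubes $V_\nu$ covering $\operatorname{supp}\phi$ with the following property. Each cube has orthonormal coordinates $\xi=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$ in which

$$
|\nabla_yg|\ge s_0\quad\text{whenever}\quad u\in \overline{U'},\ \ \xi\in V_\nu,\ \ |g|\le s_0. \tag{2}
$$

Write $\phi=\sum_\nu\phi_\nu$ with $0\le\phi_\nu\in C_c^\infty(V_\nu)$, and put

$$
A_{\nu,\tau}(u,z)=\int\Theta_\tau(g(u,y,z))\,\phi_\nu(y,z)\,dy .
$$

Define $A_{\nu,0}$ in the same way with $h$ in place of $\Theta_\tau$.

**Lemma 3.4.** *The functions $A_{\nu,0}$ and $p$ are smooth for $u\in U'$, and $\|A_{\nu,\tau}-A_{\nu,0}\|_{C^l}\le C_l\,\tau\log(1/\tau)$ for every $l$. In particular,*

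$$
\|\psi_\tau-(1-p)\|_{C^1(U')}\le C\tau\log(1/\tau). \tag{3}
$$

*The density of $g(u,\xi)$ on $[-s_0/2,s_0/2]$ is bounded uniformly in $u\in U'$.*

*Proof.* Choose $\beta\in C_c^\infty(-s_0,s_0)$ equal to one on $[-s_0/2,s_0/2]$. By (2), $g$ can locally be taken as one of the $y$-coordinates. A partition of unity then shows that the image of the measure $\beta(g)\phi_\nu\,dy$ under $y\mapsto g(u,y,z)$ has a density $f(u,z,s)$, all of whose derivatives are bounded. Hence

$$
A_{\nu,\tau}=\int\Theta_\tau(s)f(u,z,s)\,ds+\int\big((1-\beta)\Theta_\tau\big)(g)\,\phi_\nu\,dy ,
$$

and likewise for $h$. The function $(1-\beta)h$ is smooth. With $\sigma(s)=1/(1+\exp(-s))$ one has

$$
\Theta_\tau(s)=(1+\tau m_1)\,\sigma\big(s/\tau-\log(\tau m_2)\big).
$$

Therefore $\|\Theta_\tau-h\|_{L^1(-s_0,s_0)}\le C\tau\log(1/\tau)$ and $\|(1-\beta)(\Theta_\tau-h)\|_{C^l}\le C_l\tau$. Differentiation under the integral signs gives the estimate for $A_{\nu,\tau}$. Integration over $z$ and summation over $\nu$ give the other claims. ∎

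**Proposition 3.5.**

*(a) Let $0<\theta<1$. There is a positive rule with at most $C\tau^{-k-d\theta}$ nodes and $\|\Psi-\psi_\tau\|_{C^1(U')}\le C\tau^2$.*

*(b) Take $N$ independent samples of $\xi$, equal weights and $\tau=(N\log N)^{-1/3}$. For large $N$, with probability at least $1-1/N$,*

$$
\sup_{U'}|\Psi-\psi_\tau|\le C\sqrt{\frac{\log N}{N}},\qquad \sup_{U'}|\nabla\Psi-\nabla\psi_\tau|\le C\sqrt{\frac{\log N}{N\tau}} .
$$

*Proof.* (a) Let $f$ be supported in a fixed cube of $\mathbb R^n$ and let $l>n$. By Poisson summation, the rectangle rule of mesh $t$ integrates $f$ with error at most $Ct^l\|f\|_{C^l}$.

In $V_\nu$, use the grid of mesh $t_1=\tau^{1+\theta}$ in $y$ and $t_2=\tau^\theta$ in $z$, with weights $t_1^kt_2^{d-k}\phi_\nu(y,z)$. This gives $O(\tau^{-k-d\theta})$ nodes in total.

Since $|\Theta_\tau^{(l)}|\le C_l\tau^{-l}$, the sums over $y$ reproduce $A_{\nu,\tau}$ and $\nabla_uA_{\nu,\tau}$ with error $Ct_1^l\tau^{-l-1}=C\tau^{\theta l-1}$. By Lemma 3.4, all derivatives of these two functions are bounded uniformly in $\tau$. The subsequent sum over $z$ therefore adds an error $C\tau^{\theta l}$. Take $l>\max\{d,3/\theta\}$. The weights sum to $1+O(\tau^2)$, so normalizing them adds an error $O(\tau^2)$.

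(b) The summands of $\Psi$ are bounded. Those of $\nabla\Psi$ are bounded by $C/\tau$. Their second moments are at most $C/\tau$, by the density bound in Lemma 3.4 and the exponential decay of $\Theta_\tau'$. Apply Bernstein's inequality at the $O(N^{2m})$ points of an $N^{-2}$-net of $U'$. All summands have Lipschitz constants at most $C\tau^{-2}\le CN$, so the estimates extend from the net to $U'$. ∎

### 3.3. Approximation of optimal solutions

The second half of the next proof is a standard perturbation argument (Bonnans and Shapiro 2000, Chapter 4).

**Lemma 3.6.** *Suppose that $\sup_{U'}|\Psi-\psi_\tau|\le m_1\lambda\tau/5$ and $\|\Psi-(1-p)\|_{C^1(U')}\le\epsilon$, with $\tau$ and $\epsilon$ sufficiently small. Then, for every $\lambda$-regular instance, $\emptyset\ne\mathcal M\subset\mathcal K$, and each global solution $\hat u$ of $(\mathrm{NLP}_N)$ satisfies $|\hat u-u^*|\le C\epsilon$.*

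*Proof.* Formula (1) gives $\Theta_\tau(s)\ge1+m_1\tau/2$ for $s\ge\tau$. If $u\in\mathcal U\setminus\mathcal K$, then $1-p(u)>\lambda$, so

$$
\psi_\tau(u)-(1-p(u))\ge\tfrac12m_1\tau\Pr\{g\ge\tau\}\ge\tfrac12m_1\tau(\lambda-C\tau)\ge\tfrac14m_1\lambda\tau .
$$

Thus $\Psi(u)>1-p(u)>1-\alpha$, which proves $\mathcal M\subset\mathcal K$.

Write $u=u^*+z+te$ with $z\perp e$. By (R2) and the implicit function theorem, there is a cylinder of fixed size around $u^*$ in which

$$
\{p\ge\alpha\}=\{t\ge q(z)\},\qquad\{\Psi\le1-\alpha\}=\{t\ge q(z)+\kappa(z)\},\qquad|\kappa|\le C\epsilon .
$$

The gradients of the two graphs are $-\nabla_zp/\partial_tp$ and $-\nabla_z\Psi/\partial_t\Psi$, evaluated at points $O(\epsilon)$ apart. Since $p\in C^2$, also $|\nabla\kappa|\le C\epsilon$.

Put $T(u)=u+\kappa(z)e$. Then $T(u^*)\in\mathcal M$, and (R1) gives $\lambda|\hat u-u^*|^2\le F(T(u^*))-F(u^*)\le C\epsilon$. So $\hat u$ lies well inside the cylinder, and (R2) gives $\hat u=T(u_1)$ with $u_1\in\mathcal K$. The function $G=F\circ T-F$ has Lipschitz constant $C\epsilon$ on the cylinder. From $F(T(u_1))\le F(T(u^*))$ it follows that

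$$
\lambda|u_1-u^*|^2\le F(u_1)-F(u^*)\le G(u^*)-G(u_1)\le C\epsilon|u_1-u^*| .
$$

Finally, $|\hat u-u_1|\le C\epsilon$. ∎

**Theorem 3.7.** *Let Assumption 3.1 hold with index $k$. Fix $\lambda\in(0,1)$ and $\varepsilon>0$, and let $N$ be large.*

*(a) There are $\tau$ and a positive rule with at most $N$ nodes such that, for all $\lambda$-regular instances, $\emptyset\ne\mathcal M\subset\mathcal K$ and every global solution of $(\mathrm{NLP}_N)$ lies within $CN^{-1/k+\varepsilon}$ of $u^*$.*

*(b) For the Monte Carlo rule with $\tau=(N\log N)^{-1/3}$, the same holds with probability at least $1-1/N$ and with the bound $CN^{-1/3}\log^{2/3}N$.*

*Proof.* Combine (3), Proposition 3.5 and Lemma 3.6. In (a), take $\tau$ of order $N^{-1/(k+d\theta)}$ with small $\theta$. In (b), $\sqrt{(\log N)/N}=o(\tau)$, and both $\tau\log(1/\tau)$ and $\sqrt{(\log N)/(N\tau)}$ have order $N^{-1/3}\log^{2/3}N$. ∎

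## 4. Lower bounds for all rules

### 4.1. A collision avoidance constraint

Fix $k\in\{1,2,3\}$, $d\ge k$ and reliability levels $1/2\le\alpha_1<\alpha_2<1$. Let $\xi$ be uniform on $\mathbb T^d$. Its first $k$ coordinates $\xi'$ give the position of an obstacle. The decision $u=(x,\rho)$ consists of a position and a clearance, and the requirement is $\Pr\{\|\xi'-x\|\ge\rho\}\ge\alpha$. Here $\|\cdot\|$ is the distance to the origin in $\mathbb T^k$.

Let $v(\rho)$ be the volume of a ball of radius $\rho$ in $\mathbb R^k$. Since $v(1/2)>1/2$, the solutions $\rho_\alpha$ of $v(\rho_\alpha)=1-\alpha$, for $\alpha\in[\alpha_1,\alpha_2]$, fill an interval $[a,b]\subset(0,1/2)$. Choose

$$
0<r_0<a'<a<b<b'<r_1<1/2 .
$$

Choose a smooth function $\gamma$ with $0\le\gamma'\le1$ that equals the identity near $[a',b']$ and is constant on $[0,r_0]$ and on $[r_1,\infty)$. Put

$$
g_k(u,\xi)=\rho-\gamma(\|\xi'-x\|),\qquad U=[-1,2]^k\times[a',b'] . \tag{4}
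$$

This function expresses the requirement above, satisfies Assumption 3.1, and has $p(u)=1-v(\rho)$ on $U$. The boundaries through any point have all normal directions of $\mathbb R^k\times\{0\}$, and no others. Hence the index is exactly $k$.

For $x_0\in[0,1]^k$, $j\in\{1,\dots,k\}$ and $\alpha\in[\alpha_1,\alpha_2]$, the *test problem* $\mathrm P(x_0,j,\alpha)$ is given by

$$
F(u)=|x-x_0|^2-\rho,\qquad \mathcal U=\{(x_0+ye_j,\rho):\ |y|\le1,\ a'\le\rho\le b'\}.
$$

It is convex, and its unique solution is $(x_0,\rho_\alpha)$. All test problems are $\lambda$-regular with one $\lambda$, where $e$ points in the direction of decreasing $\rho$. By periodicity, $x_0$ may be taken anywhere in $\mathbb R^k$.

Only $\xi'$ enters (4), so the nodes may be projected onto $\mathbb T^k$. From now on, positive constants $c,C$ depend only on the data of this subsection. They do not depend on $\Theta$ or on the rule.

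### 4.2. Two Fourier estimates

Set $H_\rho(x)=\Theta(\rho-\gamma(\|x\|))$ and $\widehat Q(n)=\sum_iw_i\exp(-2\pi\mathrm i\,n\cdot\xi_i)$ for $n\in\mathbb Z^k$. Then

$$
\Psi(x,\rho)=\sum_iw_iH_\rho(x-\xi_i),\qquad \widehat\Psi(n,\rho)=\widehat Q(n)\widehat H_\rho(n),\qquad\int\Psi(x,\rho)\,dx=\int H_\rho . \tag{5}
$$

For integers $R\ge0$ define

$$
S(R)=\sum_{0<|n|_\infty\le R}|\widehat Q(n)|^2,\qquad D(R)=\sum_{0<|n|_\infty\le R}|n|^{1-k}|\widehat Q(n)|^2 .
$$

Clearly,

$$
S(R)\le CR^{k-1}D(R)\qquad(R\ge1). \tag{6}
$$

Part (a) of the next lemma is a Cassels–Montgomery inequality. For signed weights it rests on the rank inequality that also underlies Vybíral (2020). Part (b) is Wiener's positivity argument.

**Lemma 4.1.** *(a) Every rule satisfies $N\ge(R+1)^k/(1+S(R))$.*

*(b) Every positive rule satisfies $S(R')\le C(R'/R)^k(1+S(R))$ for $R'\ge R\ge1$.*

*Proof.* (a) The Hermitian matrix $(\widehat Q(n-n'))$, indexed by $n,n'\in\{0,\dots,R\}^k$, has rank at most $N$ and trace $(R+1)^k$. Its squared Frobenius norm is at most $(R+1)^k(1+S(R))$. The squared trace is at most the rank times the squared Frobenius norm.

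(b) Let $\Phi\ge0$ be the Fejér kernel, with $\widehat\Phi(n)=\prod_l(1-|n_l|/(R+1))_+$. For every $n_0\in\mathbb Z^k$, expanding the square and taking absolute values gives

$$
\sum_n\widehat\Phi(n)|\widehat Q(n+n_0)|^2\le\sum_{i,i'}w_iw_{i'}\Phi(\xi_i-\xi_{i'})\le1+S(R).
$$

On the cube $|n|_\infty\le(R+1)/2$ one has $\widehat\Phi\ge2^{-k}$. At most $C(R'/R)^k$ translates of this cube cover $|n|_\infty\le R'$. ∎

Let $\chi_\rho$ be the indicator function of $\{\|x\|<\rho\}$. For $\rho\in[a,b]$, a *$\rho$-majorant* is a bounded Borel function $H\ge\chi_\rho$ that depends only on $\|x\|$ and is constant for $\|x\|\le r_0$ and for $\|x\|\ge r_1$. Its *excess* is $\int(H-\chi_\rho)$. If $\Theta$ is safe and either monotonic or continuous, then $H_\rho$ is a $\rho$-majorant.

Let $I$ be the middle third of $[a,b]$.

**Lemma 4.2.** *(a) Let $(H_\rho)_{\rho\in I}$ be any measurable family of $\rho$-majorants whose excesses have $L^2(I)$ norm at most $\delta$. Then*

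$$
\int_I|\widehat H_\rho(n)|^2\,d\rho\ge c|n|^{-k-1}\qquad\text{for }0<|n|\le c/\delta .
$$

*(b) If a $\rho$-majorant $H$ is non-increasing in $\|x\|$ and has excess at most one, then $|\widehat H(n)|\le C|n|^{-(k+1)/2}$ for $n\ne0$.*

*Proof.* For $n\ne0$ and $r\le r_1$, the Fourier coefficients of a ball are given by Bessel functions:

$$
\widehat\chi_r(n)=(r/|n|)^{k/2}J_{k/2}(2\pi r|n|),\qquad\partial_r\widehat\chi_r(n)=2\pi r^{k/2}|n|^{1-k/2}J_{k/2-1}(2\pi r|n|).
$$

For $\mu\ge-1/2$ one has $|J_\mu(t)|\le Ct^{-1/2}$ on $(0,\infty)$, and $J_\mu(t)=\sqrt{2/(\pi t)}\cos(t-\mu\pi/2-\pi/4)+O(t^{-3/2})$ as $t\to\infty$. Hence

$$
|\widehat\chi_r(n)|\le C|n|^{-(k+1)/2},\qquad|\partial_r\widehat\chi_r(n)|\le C|n|^{(1-k)/2},\qquad\int_I|\widehat\chi_\rho(n)|^2d\rho\ge c|n|^{-k-1}. \tag{7}
$$

The last bound follows from the asymptotic formula for large $|n|$. For the finitely many other $n$, the integral is positive.

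Let $H$ have excess $\epsilon$, and write $H-\chi_\rho=f(\|x\|)$. The function $f$ is non-negative and is constant on $[0,r_0]$ and beyond $r_1$. Therefore $f(0)$, $f(r_1)$ and $\int_0^{r_1}f$ are all at most $C\epsilon$. It follows that

$$
|\widehat H(n)-\widehat\chi_\rho(n)|=\Big|\int_0^{r_1}(f(r)-f(r_1))\,\partial_r\widehat\chi_r(n)\,dr\Big|\le C\epsilon|n|^{(1-k)/2}.
$$

The integral in (a) is thus at least $c|n|^{-k-1}-C\delta^2|n|^{1-k}$, which proves (a).

In (b), $H$ equals almost everywhere a constant plus a positive mixture of the functions $\chi_r$ with $r\le r_1$. The mixture has mass at most $H(0)\le1+C\epsilon$, so the first bound in (7) applies. ∎

### 4.3. Values and gradients

**Theorem 4.3.** *Let $k\in\{1,2,3\}$. For the constraint $g_k$, every safe $\Theta\in C^1$ and every rule with $N$ nodes and weights of either sign,*

$$
\int_I\int_{\mathbb T^k}\Big(|\Psi-(1-p)|^2+|\nabla\Psi+\nabla p|^2\Big)\,dx\,d\rho\ge cN^{-2/k}.
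$$

*Proof.* Let $\delta>0$ be such that $\delta^2$ bounds the left-hand side. By (5), the excesses of $H_\rho$ have $L^2(I)$ norm at most $\delta$. Put $R=\lfloor\eta/\delta\rfloor$ with a small constant $\eta>0$.

Since $\nabla_xp=0$, Parseval's identity and Lemma 4.2(a) give $D(R)\le C\delta^2$. If $R\ge1$, then (6) and $k\le3$ give $S(R)\le CR^2\delta^2\le C\eta^2\le1$. If $R=0$, then $S(R)=0$. In both cases Lemma 4.1(a) yields $N\ge\frac12(\eta/\delta)^k$. ∎

### 4.4. Optimal solutions

Theorem 4.3 does not settle the accuracy of global solutions. For very small $\tau$ the gradients can be useless while the global solutions are still accurate. The following theorem makes no use of derivatives of $\Theta$.

**Theorem 4.4.** *Let $k\in\{1,2,3\}$. For every non-decreasing safe $\Theta$ and every positive rule with $N$ nodes, there is a test problem $\mathrm P(x_0,j,\alpha)$ for which $(\mathrm{NLP}_N)$ has no global solution within distance*

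$$
c\,\frac{N^{-1/k}}{\log^2(2N)}
$$

*of the exact solution.*

The idea is as follows. Accurate solutions force a sliding minimum of $\Psi$ to be almost flat. Positivity of the weights bounds the gap between $\Psi$ and this minimum by a small fraction of the slower oscillations of $\Psi$. Those oscillations must then be small themselves, which requires many nodes.

*Proof.* Suppose that, for every test problem, $(\mathrm{NLP}_N)$ has a global solution within distance $\delta$ of the exact one. Here $\delta$ is smaller than a suitable constant. It will be shown that

$$
N\ge c\big(\delta\log^2(1/\delta)\big)^{-k}. \tag{8}
$$

This proves the theorem, because (8) fails for $\delta=c'N^{-1/k}/\log^2(2N)$ with small $c'$.

The weights are non-negative, $\Theta$ is non-decreasing and $\gamma$ is 1-Lipschitz. Hence

$$
\Psi(x',\rho')\le\Psi(x,\rho)\quad\text{whenever}\quad\rho'\le\rho-|x-x'| . \tag{9}
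$$

*Step 1: the values are accurate.* Let $r\in[a,b]$ and consider $\mathrm P(x,1,1-v(r))$. Its discretization has a global solution $(x+y^*e_1,\rho^*)$ with $|y^*|\le\delta$ and $|\rho^*-r|\le\delta$. By (9), $\Psi(x,r-2\delta)\le v(r)$. The point $(x,r+2\delta)$ has a smaller objective value than this solution, so it is infeasible, that is, $\Psi(x,r+2\delta)>v(r)$. Consequently,

$$
v(\rho-2\delta)\le\Psi(x,\rho)\le v(\rho+2\delta)\qquad(a+2\delta\le\rho\le b-2\delta). \tag{10}
$$

All radii used below lie within $2\delta$ of $I$, so (10) applies to them. Integrating (10) over $x$ and using (5) shows that $H_\rho$ has excess at most $C\delta$.

*Step 2: a sliding minimum is almost flat.* Put $\ell=\lceil\log_2(1/\delta)\rceil$. Let $Y$ be the grid of mesh $2^{-\ell}\delta\le\delta^2$ in $[-\delta,\delta]$, and define

$$
B_j(x,\rho)=\min_{y\in Y}\Psi(x+ye_j,\rho).
$$

This function is non-decreasing in $\rho$ and also satisfies (10). In particular, $B_j(x,\rho)=1-\alpha$ for some $\alpha\in[\alpha_1,\alpha_2]$.

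Consider the discretization of $\mathrm P(x\pm\delta e_j,j,\alpha)$ at this level. The point at which the minimum defining $B_j(x,\rho)$ is attained is feasible, and its objective value is at most $4\delta^2-\rho$. By hypothesis there is a global solution $(x\pm\delta e_j+y^*e_j,\rho^*)$ with $|y^*|\le\delta$. Its optimality gives $\rho^*\ge\rho-4\delta^2$. Rounding $y^*$ to $Y$ and applying (9) yields

$$
B_j(x\pm\delta e_j,\rho-5\delta^2)\le B_j(x,\rho).
$$

Using both signs, one obtains

$$
B_j(x,\rho-5\delta^2)\le B_j(x+\delta e_j,\rho)\le B_j(x,\rho+5\delta^2). \tag{11}
$$

Let a bar denote the average over radii in $[\rho,\rho+\delta]$. By (10),

$$
0\le\partial_\rho\overline B_j(x,\rho)=\delta^{-1}\big(B_j(x,\rho+\delta)-B_j(x,\rho)\big)\le C
$$

for almost every $\rho$. Averaging (11) therefore gives

$$
|\overline B_j(x+\delta e_j,\rho)-\overline B_j(x,\rho)|\le C\delta^2\qquad(\rho\in I). \tag{12}
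$$

*Step 3: the minimum is close to $\Psi$.* Let $\eta>0$ be a small constant, to be fixed in Step 4, and put

$$
R=\lfloor\eta/(\delta\ell^2)\rfloor,\qquad D=D(R).
$$

Assume, for a contradiction, that $S(R)\ge1$. Then $R\ge1$.

The function $H_\rho$ is non-increasing in $\|x\|$, so Lemma 4.2(b) applies. For $0<t\le\delta$, with norms taken in $L^2(\mathbb T^k)$,

$$
\begin{aligned}
\|\Psi(\cdot+te_j,\rho)-\Psi(\cdot,\rho)\|_2^2
&\le C\sum_{n\ne0}|\widehat Q(n)|^2|n|^{-k-1}\min\{1,t^2|n|^2\}\\
&\le Ct^2D+C\,\frac{S(R)}{R^k}\sum_{i\ge0}\min\Big\{\frac1{2^iR},\,t^22^iR\Big\}\\
&\le Ct^2D+Ct\,\frac{S(R)}{R^k}\ \le\ \frac{CtD}{R}.
\end{aligned}
\tag{13}
$$

The second line applies Lemma 4.1(b) to the shells $2^iR<|n|_\infty\le2^{i+1}R$. The last inequality uses (6) and $t\le1/R$.

Now apply the dyadic decomposition of Rademacher and Menshov. For $y\in Y$, the difference $\Psi(x+ye_j,\rho)-\Psi(x,\rho)$ is a sum of increments over dyadic subintervals of $[-\delta,\delta]$. At most one interval of each length $2^{-i}\delta$, $0\le i\le\ell$, is needed. There are $2^{i+1}$ intervals of that length. Bound the largest squared increment by the sum of all squared increments. By (13), the largest increment of each length then has squared $L^2$ norm at most $C\delta D/R$. The triangle inequality over the $\ell+1$ lengths gives

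$$
\|\Psi(\cdot,\rho)-B_j(\cdot,\rho)\|_2^2\le C\ell^2\delta D/R. \tag{14}
$$

By convexity, the same bound holds for $\overline\Psi-\overline B_j$.

*Step 4: absorption.* The average $\overline H_\rho$ is a $\rho$-majorant with excess at most $C\delta$. The Fourier coefficients of $\overline\Psi$ are those of $\overline H_\rho$ multiplied by $\widehat Q(n)$. Since $R\le\eta/\delta$, Lemma 4.2(a) gives, for small $\eta$,

$$
cD\le\sum_{j=1}^k\int_I\ \sum_{|n|_\infty\le R}n_j^2\,\big|\widehat{\overline\Psi}(n,\rho)\big|^2\,d\rho .
$$

In the $j$th term, split $\overline\Psi=\overline B_j+(\overline\Psi-\overline B_j)$.

For $|n_j|\le R$ one has $4\delta|n_j|\le|\exp(2\pi\mathrm i\,\delta n_j)-1|$. By Parseval's identity and (12), the first part contributes at most $C\delta^2$. By (14), the second part contributes at most $CR^2\cdot\ell^2\delta D/R\le C\eta D$. Thus

$$
D\le C\delta^2+C\eta D .
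$$

The constants do not depend on $\eta$, and $D$ is finite. For small $\eta$ it follows that $D\le C\delta^2$. Now (6) and $k\le3$ give

$$
S(R)\le CR^{k-1}\delta^2\le C(R\delta)^2\le C\eta^2<1,
$$

which contradicts the assumption.

Hence $S(R)<1$. Lemma 4.1(a) gives $N\ge\frac12(R+1)^k\ge\frac12\big(\eta/(\delta\ell^2)\big)^k$, which is (8). ∎

**Corollary 4.5.** *For $k\in\{1,2,3\}$, minimize over all positive $N$-node rules and all non-decreasing safe functions the largest error of a global solution on the test problems of $g_k$. Count the error as infinite if no solution exists. The resulting infimum is $N^{-1/k+o(1)}$.*

*Consequently, for $1\le k\le d$, the supremum of the exponents that such schemes can guarantee, for all constraints that satisfy Assumption 3.1 with index at most $k$ and uniformly over $\lambda$-regular instances for each $\lambda$, is $1/\min\{k,3\}$.*

*Proof.* Combine Theorems 3.7 and 4.4. For $k>3$, use $g_3$ in the lower bound. ∎

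## 5. Consequences and scope

**The choice of $\tau$.** The proof of Theorem 3.7 uses $\tau$ of order $N^{-1/\min\{k,3\}}$, up to an arbitrarily small power of $N$. By Theorem 4.4, no other $\tau$ and no other non-decreasing safe function gives a better worst-case exponent with positive rules. The function (1) is optimal in this sense.

**Sparse grids and randomized rules.** Theorem 4.3 covers the negative weights of sparse grids. Theorems 4.3 and 4.4 hold for each realization of a randomized rule. By Fubini's theorem, every such rule has a fixed decision at which the mean square errors of value and gradient add up to at least $cN^{-2/k}$.

**Other distributions.** Independent inputs with continuous distribution functions become uniform when these functions are applied to them. Rules are mapped to rules. Both lower bounds therefore hold for Gaussian, Beta and Gamma inputs, with the correspondingly transformed constraint.

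**The role of a priori feasibility.** For the unsafe function $\sigma(s/\tau)$, the difference $\sigma(s/\tau)-h(s)$ is odd for $s\ne0$. The bias in Lemma 3.4 then drops to $O(\tau^2)$. The proof of Proposition 3.5(b), with $\tau=(\log N/N)^{1/5}$, gives a $C^1$ error of order $(\log N/N)^{2/5}$. This is the usual gain from symmetric smoothing (compare Horowitz 1992). It shows that Theorem 4.3 is false for $k=3$ without the condition $\Theta\ge h$.

**What is not claimed.** The lower bounds hold in the worst case over the test problems, and the bad problem may vary with the rule. They are not asserted for every constraint of index $k$. They do not cover nodes, weights or parameters $m_1,m_2$ that depend on $u$ or on the instance. This restriction matters. Under Assumption 3.1 the index is one on a sufficiently small ball around any decision in $U$, as one sees by covering $\operatorname{supp}\phi$ with finitely many neighbourhoods on which $\nabla_\xi g$ varies little. A rule built after the solution has been localized can therefore be of almost first order. Finally, the constants in Theorem 3.7 depend on $d$, although the exponents do not.

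## 6. Conclusions

For smooth non-degenerate constraints and positive rules chosen in advance, the monotonicity index determines the best worst-case exponent of safe analytic approximation. The exponents are $1$, $1/2$ and $1/3$. At index one or two, suitably aligned grids improve on the cube-root rate. From index three on, Monte Carlo sampling is worst-case optimal up to logarithms, although designed nodes can still compute probability values more accurately.

Three questions remain open: the exact logarithmic factors, whether Theorem 4.4 holds on average over the test problems, and whether it extends to negative weights.

## References

Beck, J., and W. W. L. Chen. 1987. *Irregularities of Distribution*. Cambridge: Cambridge University Press.

Ben Abdellah, A., P. L'Ecuyer, A. B. Owen, and F. Puchhammer. 2021. "Density Estimation by Randomized Quasi-Monte Carlo." *SIAM/ASA Journal on Uncertainty Quantification* 9: 280–301.

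Bonnans, J. F., and A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. New York: Springer.

Brandolini, L., and G. Travaglini. 2022. "Irregularities of Distribution and Geometry of Planar Convex Sets." *Advances in Mathematics* 396. arXiv:2104.12017.

Cao, Y., and V. M. Zavala. 2020. "A Sigmoidal Approximation for Chance-Constrained Nonlinear Programs." arXiv:2004.02402.

Geletu, A., A. Hoffmann, M. Klöppel, and P. Li. 2017. "An Inner-Outer Approximation Approach to Chance Constrained Optimization." *SIAM Journal on Optimization* 27: 1834–1857.

Geletu, A., M. Klöppel, A. Hoffmann, and P. Li. 2015. "A Tractable Approximation of Non-Convex Chance Constrained Optimization with Non-Gaussian Uncertainties." *Engineering Optimization* 47: 495–520.

Gilbert, A. D., F. Y. Kuo, and I. H. Sloan. 2021. "Preintegration Is Not Smoothing When Monotonicity Fails." arXiv:2112.11621.

Griewank, A., F. Y. Kuo, H. Leövey, and I. H. Sloan. 2018. "High Dimensional Integration of Kinks and Jumps—Smoothing by Preintegration." *Journal of Computational and Applied Mathematics* 344: 259–274.

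Henrion, R., and W. Römisch. 2004. "Hölder and Lipschitz Stability of Solution Sets in Programs with Probabilistic Constraints." *Mathematical Programming* 100: 589–611.

Homem-de-Mello, T. 2008. "On Rates of Convergence for Stochastic Optimization Problems Under Non-Independent and Identically Distributed Sampling." *SIAM Journal on Optimization* 19: 524–551.

Horowitz, J. L. 1992. "A Smoothed Maximum Score Estimator for the Binary Response Model." *Econometrica* 60: 505–531.

Kim, J., and D. Pollard. 1990. "Cube Root Asymptotics." *Annals of Statistics* 18: 191–219.

Montgomery, H. L. 1994. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. Providence: American Mathematical Society.

Peña-Ordieres, A., J. R. Luedtke, and A. Wächter. 2020. "Solving Chance-Constrained Problems via a Smooth Sample-Based Nonlinear Approximation." *SIAM Journal on Optimization* 30: 2221–2250.

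van Ackooij, W., and R. Henrion. 2014. "Gradient Formulae for Nonlinear Probabilistic Constraints with Gaussian and Gaussian-Like Distributions." *SIAM Journal on Optimization* 24: 1864–1889.

Vybíral, J. 2020. "A Variant of Schur's Product Theorem and Its Applications." *Advances in Mathematics* 368. arXiv:1909.11726.

Wendt, M., P. Li, and G. Wozny. 2002. "Nonlinear Chance-Constrained Process Optimization Under Uncertainty." *Industrial & Engineering Chemistry Research* 41: 3621–3629.
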